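# Optimal iteration counts for preconditioning by rectangular submatrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least squares problem with a real $N\times r$ matrix of full column rank can be preconditioned by a submatrix made of $r+s$ of its rows. We determine how many conjugate gradient iterations the best such preconditioner needs to halve the error, in exact arithmetic and for the worst matrix and right-hand side. For $N\ge 3r$ and $0\le s\le r/(32\log(N/r))$, the answer is
$$\min\left\{r,\ (Nr)^{1/4},\ \frac{\sqrt{Nr}}{s+1}\right\}$$
up to absolute constants. The lower bound holds for every choice of rows. In this range, therefore, the first $(Nr)^{1/4}$ additional rows improve the worst case only by a constant factor. For dominant submatrices, with $N\ge3r$ and $s\le r$, we show that the worst-case count has the order $\min\{r,(Nr/(s+1))^{1/3}\}$.

## 1. Introduction

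How fast can an overdetermined system be solved if a subset of its own equations is used as a preconditioner, and how much is gained by taking more equations than unknowns? Preconditioning by a square submatrix goes back to Läuchli [11]. It is used for sparse least squares problems [1] and in interior point methods [16]. Mikhalev and Oseledets [13] proposed to take a rectangular submatrix of large volume instead. They showed that a dominant $(r+s)\times r$ submatrix of an $N\times r$ matrix gives a condition number, and hence an iteration count, of order at most $\sqrt{Nr/(s+1)}$. We ask how far any selection of rows can improve this count. A lower bound on the condition number cannot answer the question, because an ill-conditioned system with a clustered spectrum is solved quickly.

In this paper, we define the iteration count of a submatrix in exact arithmetic (section 2) and bound it from above for well-chosen rows (section 3). We then prove a lower bound for all $(r+s)\times r$ submatrices of a Gaussian matrix at once, for $N\ge 3r$ and $s\le r$ (section 4.1). From it we build a matrix on which no selection of rows beats the upper bound by more than a constant factor, provided that also $s\le r/(32\log(N/r))$ (sections 4.2 and 4.3). Finally, we find the worst case for dominant submatrices (section 4.4), compare the resulting orders (section 5) and discuss earlier work (section 6).

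## 2. Iteration count of a submatrix

All matrices are real and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Let $A\in\mathbb R^{N\times r}$ have rank $r$, and let $A_S$ be its submatrix on a set $S$ of $K=r+s$ rows. We call $S$ *admissible* if $A_S$ has rank $r$. The *spectrum* of an admissible $S$ consists of the eigenvalues
$$\lambda_1\ge\dots\ge\lambda_r\ge1$$
of $(A_S^TA_S)^{-1}A^TA$. If $B=A_{S^c}A_S^\dagger$ is the matrix of coefficients of the remaining rows, then $\lambda_j=1+\sigma_j^2(B)$. By the Courant–Fischer theorem, adding rows to $S$ does not increase any $\lambda_j$.

**Definition 1 (iteration count).** For an admissible $S$, put
$$\rho_d(A,S)=\min_{\deg p\le d,\ p(0)=1}\ \max_j|p(\lambda_j)|,\qquad \operatorname{it}(A,S)=\min\{d:\rho_d(A,S)\le 1/2\}.$$

Let $u$ minimize $\|Au-y\|_2$. Let $u_d$ be the $d$-th conjugate gradient iterate for the normal equations, with the preconditioner $A_S^TA_S$ and $u_0=0$. Then the maximum of $\|A(u-u_d)\|_2/\|Au\|_2$ over all $y$ with $u\ne0$ equals $\rho_d(A,S)$ [10]. So $\operatorname{it}(A,S)$ is the number of iterations needed to halve the error for every right-hand side. It always lies between $1$ and $r$.

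**Definition 2 (optimal iteration count).** For $r\le K\le N$, put
$$T(r,N,K)=\max_A\ \min_S\ \operatorname{it}(A,S),$$
where $A$ runs over $N\times r$ matrices of rank $r$ and $S$ over admissible sets of $K$ rows.

This is an analogue of the quantity $t(r,N,K)=\max_A\min_S\sqrt{\lambda_1}$ studied in [13]. We write
$$M=\sqrt{Nr},\qquad \Phi=\min\left\{r,\ \sqrt M,\ \frac{M}{s+1}\right\}.$$
Two standard facts will be used repeatedly.

**Lemma 2.1.** *Let $S$ be admissible.*

1. *If $\rho_d>2^{-k}$ for an integer $k\ge1$, then $\operatorname{it}(A,S)\ge(d+1)/k$.*
2. *If $0\le j\le d$ and $j<r$, then $\rho_d\le2\exp\big(-2(d-j)/\sqrt{\lambda_{j+1}}\big)$.*

*Proof.* The $k$-th power of an optimal polynomial of degree $\operatorname{it}(A,S)$ is at most $2^{-k}$ in modulus on the spectrum. Its degree must therefore exceed $d$, which is the first claim.

For the second claim, take the Chebyshev polynomial of degree $d-j$ for the interval $[1,\lambda_{j+1}]$, normalized at zero. It satisfies the stated bound on that interval. Multiply it by $\prod_{i\le j}(1-\lambda/\lambda_i)$. This factor vanishes at $\lambda_1,\dots,\lambda_j$ and has modulus at most one on the interval. ∎

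**Remark 2.2.** The solver in [1, 13] works with the augmented matrix $\begin{bmatrix}I&B\\B^T&-I\end{bmatrix}$. If $N-K\ge r$, its spectrum contains all the numbers $\pm\sqrt{\lambda_j}$ and otherwise only $\pm1$. Our estimates carry over to the minimal residual method for this matrix, up to constants. For lower bounds, take the even part of a residual polynomial. For upper bounds, use $p(z^2)$ and note that the polynomials of Lemma 2.1(2) are also small at $1$.

## 3. Submatrices with a small iteration count

A submatrix of maximal volume controls all the singular values of $B$. This gives a much better count than the largest singular value alone.

**Theorem 3.1 (upper bound).** *Let $A\in\mathbb R^{N\times r}$ have rank $r$, and let $r\le K=r+s\le\min\{2r,N\}$.*

1. *If $A_S$ contains an $r\times r$ submatrix of $A$ of maximal volume, then $\rho_d\le2\exp(-d^2/(6M))$ for all $d$.*
2. *If $s\ge1$, then some set of $K$ rows has $\rho_d\le2\exp(-2ds/(5M))$ for all $d$.*

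*Consequently, $T(r,N,K)\le C\Phi$.*

*Proof.* First let $A_S$ be square and of maximal volume. The $j\times j$ minors of $B$ are the ratios $\pm\det A_{S'}/\det A_S$, where $S'$ is obtained from $S$ by exchanging $j$ rows. All of them have modulus at most one. By the Cauchy–Binet formula, the sum $e_j$ of their squares is the $j$-th elementary symmetric function of the numbers $\sigma_i^2(B)$. Hence
$$\sigma_j^{2j}(B)\le e_j\le\binom rj\binom{N-r}j\le\Big(\frac{eM}j\Big)^{2j}.\tag{1}$$
Since $j\le r\le M$, we get $\sqrt{\lambda_j}\le3M/j$. This remains true after rows are added. For $d<r$, the first claim follows from Lemma 2.1(2) with $j=\lfloor d/2\rfloor$. For $d\ge r$, we have $\rho_d=0$.

Avron and Boutsidis [2] proved that, for $K>r$, every $N\times r$ matrix $U$ with orthonormal columns has a submatrix $U_S$ of rank $r$, with at most $K$ rows, such that
$$\|U_S^\dagger\|_2\le\frac{1+\sqrt{N/K}}{1-\sqrt{r/K}}.$$
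Apply this to an orthonormal basis of the range of $A$, and add rows if there are fewer than $K$. We obtain
$$\sqrt{\lambda_1}\le\frac{(\sqrt K+\sqrt N)(\sqrt K+\sqrt r)}s\le\frac{5M}s.$$
The second claim is now Lemma 2.1(2) with $j=0$. ∎

**Remark 3.2 (how to select the rows).** It is not necessary to maximize the volume exactly. Draw a set of $r$ rows with probability proportional to $(\det A_S)^2$, which takes polynomial time [7]. Exchanging the sums over $S$ and $S'$ gives $\mathbb E\,e_j\le\binom rj\binom{N-r}j$. By Markov's inequality, with probability at least $2/3$ the bound (1) holds for all $j\ge1$ with an additional factor $4^j$. The first claim then holds with $2M$ in place of $M$.

## 4. Main result

In this section, we show that Theorem 3.1 cannot be improved. We first treat Gaussian matrices (section 4.1), then prove two lemmas on polynomials (section 4.2), and combine them into a worst-case matrix (section 4.3). Dominant submatrices are considered last (section 4.4).

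### 4.1. Lower bound for Gaussian matrices

If a polynomial of low degree equals one at the origin and is small on the spectrum, then the Vandermonde determinant of the numbers $1/\lambda_j$ is unusually small. For a Gaussian matrix, this determinant is a factor of their joint density. So fast convergence is a rare event, and it is rare enough to be excluded for all subsets of rows at once.

We need three classical formulas. Write $\Delta(x)=\prod_{i<j}(x_j-x_i)$.

**(F1)** Let $G$ be an $N\times r$ matrix with independent standard Gaussian entries. Fix a set $S$ of $r+s$ rows, with $s\ge0$ and $b=N-2r-s\ge0$. The unordered numbers $x_j=1/\lambda_j$ have the density
$$Z_1^{-1}|\Delta(x)|\prod_jw(x_j),\qquad w(x)=x^{(s-1)/2}(1-x)^{(b-1)/2},$$
on $(0,1)^r$, where $Z_1$ is the normalizing constant [14, section 3.3].

**(F2)** For $\alpha,\beta,\gamma>0$, the Selberg integral [8] is
$$\int_{[0,1]^r}|\Delta|^{2\gamma}\prod_jx_j^{\alpha-1}(1-x_j)^{\beta-1}dx=\prod_{j=0}^{r-1}\frac{\Gamma(\alpha+j\gamma)\,\Gamma(\beta+j\gamma)\,\Gamma(1+(j+1)\gamma)}{\Gamma(\alpha+\beta+(r+j-1)\gamma)\,\Gamma(1+\gamma)}.$$

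**(F3)** For $\alpha,\beta>-1$, let $J_i^{\alpha,\beta}$ be the monic orthogonal polynomial of degree $i$ for the weight $x^\alpha(1-x)^\beta$ on $[0,1]$. Let $h_i(\alpha,\beta)$ be its squared norm. For $i\ge1$,
$$h_i(\alpha,\beta)=\frac{i!\,\Gamma(i+\alpha+1)\,\Gamma(i+\beta+1)\,\Gamma(i+\alpha+\beta+1)}{\Gamma(2i+\alpha+\beta+1)\,\Gamma(2i+\alpha+\beta+2)}.$$
Also, $\int_{[0,1]^r}\Delta^2\prod_jx_j^\alpha(1-x_j)^\beta dx=r!\prod_{i<r}h_i(\alpha,\beta)$ [19].

The parameter $t$ in the next theorem reduces the weight of the smallest eigenvalues. It will be needed in section 4.2.

**Theorem 4.1.** *There is an absolute constant $C_0>0$ with the following property. Let $r\ge2$ and $m=N/r\ge3$. With probability at least $1-m^{-r}$, a standard Gaussian $N\times r$ matrix satisfies*
$$|p(0)|\le m^{C_0}\exp\Big(\frac{4d(d+s)}r+\frac{9t}m\Big)\ \max_j\,|p(\lambda_j)|\Big(1-\frac1{\lambda_j}\Big)^t\tag{2}$$
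*simultaneously for all sets of $r+s$ rows with $0\le s\le r$, all integers $0\le d\le r/4$ and all real polynomials $p$ of degree at most $d$. Here $t=0$ or, if $m\ge12$, $t$ is any integer in $[0,N/8]$.*

*Proof.* Fix $S$, $d$, $t$ and $\eta>0$. Let $E$ be the event that some polynomial $p$ of degree at most $d$ has $p(0)=1$ and
$$|p(1/x_j)|<\eta\,(1-x_j)^{-t}\quad\text{for all }j.$$

*Step 1: the determinant on $E$.* Put $\alpha=s-\frac12$, $\beta=b-\frac12$ and $W(x)=x^\alpha(1-x)^\beta$. For $0\le i<r$, define
$$f_i(x)=\begin{cases}J_i^{\alpha,\beta}(x),&i<r/2,\\[2pt] x^d(1-x)^{-t}J_{i-d}^{\alpha+2d,\,\beta-2t}(x),&i\ge r/2.\end{cases}$$
If $t>0$, then $\beta-2t\ge N-3r-\frac12-\frac N4\ge N/3$, so these functions are well defined. Let
$$g_i=\int_0^1f_i^2W\,dx,\qquad F=\Big(\sum_{i<r}f_i^2/g_i\Big)^{1/2}.$$
None of these objects depends on $p$.

For any monic polynomials $P_i$ of degrees $i=0,\dots,r-1$, we have $\Delta(x)=\det[P_i(x_j)]$. On the event $E$, take $P_i=f_i$ for $i<r/2$, and
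$$P_i(x)=x^dp(1/x)\,J_{i-d}^{\alpha+2d,\,\beta-2t}(x)\quad\text{for }i\ge r/2.$$
The latter polynomials are monic because $p(0)=1$. There are $\lfloor r/2\rfloor$ of them, and they satisfy $|P_i(x_j)|\le\eta|f_i(x_j)|$.

Divide row $i$ of the determinant by $\sqrt{g_i}$, and also by $\eta$ if $i\ge r/2$. Column $j$ then has length at most $F(x_j)$. By Hadamard's inequality,
$$|\Delta(x)|\le\eta^{\lfloor r/2\rfloor}\prod_i\sqrt{g_i}\ \prod_jF(x_j)\quad\text{on }E.$$
We have $\int F^2W=r$ and $\int w^2/W=\pi$. So $\int Fw\le\sqrt{\pi r}$ by the Cauchy–Schwarz inequality. Integrating the density (F1) over $E$ gives
$$\mathbb P(E)\le\eta^{\lfloor r/2\rfloor}(\pi r)^{r/2}Z_1^{-1}\prod_i\sqrt{g_i}.\tag{3}$$

*Step 2: the norms.* For $i<r/2$, we have $g_i=h_i(\alpha,\beta)$. For $i\ge r/2$, we have $g_i=h_{i-d}(\alpha+2d,\beta')$, where $\beta'=\beta-2t$. By (F3),
$$\frac{h_{i-d}(\alpha+2d,\beta')}{h_i(\alpha,\beta')}=\prod_{l=1}^d\Big(1+\frac{\alpha+d}{i-d+l}\Big)\Big(1+\frac{\alpha+d}{i-d+\beta'+l}\Big)\le\exp\frac{8d(d+s)}r,$$
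because all the denominators are at least $r/4$.

If $t>0$, we must also change $\beta'$ back to $\beta$. The bound $(\log\Gamma)''(v)\le1/(v-1)$ for $v>1$ and formula (F3) give, for $\xi\in[\beta',\beta]$,
$$\frac{\partial}{\partial\xi}\log h_i(\alpha,\xi)\ge-\frac{2i+\alpha+1}\xi\ge-\frac{3r}{N/3}=-\frac9m.$$
Hence, for $i\ge r/2$,
$$\sqrt{g_i/h_i(\alpha,\beta)}\le\exp\Big(\frac{4d(d+s)}r+\frac{9t}m\Big).\tag{4}$$

*Step 3: the normalizing constants.* Let $Z_2=r!\prod_{i<r}h_i(\alpha,\beta)$. By (F2) and (F3),
$$Z_1=\prod_{j=0}^{r-1}\frac{\Gamma(\frac{s+1+j}2)\Gamma(\frac{b+1+j}2)\Gamma(\frac{j+3}2)}{\Gamma(\frac{N-r+j+1}2)\Gamma(\frac32)},\qquad Z_2=\prod_{j=0}^{r-1}\frac{\Gamma(s+\frac12+j)\Gamma(b+\frac12+j)\Gamma(j+2)}{\Gamma(N-r+j)}.$$
By Stirling's formula, up to absolute constant factors,
$$\Gamma(v-\tfrac12)\asymp2^v\,\Gamma(v/2)^2\quad(v\ge1),\qquad\Gamma(v-1)\asymp v^{-1/2}\,2^v\,\Gamma(v/2)^2\quad(v\ge2).$$
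So the $j$-th factor of $Z_2/Z_1^2$ is at most $C\,2^{2j-r}\sqrt{N/(j+1)}$. Since $\sum_{j<r}(2j-r)=-r$, $r!\ge(r/e)^r$ and $m\ge3$, we get
$$(\pi r)^{r/2}Z_1^{-1}\sqrt{Z_2/r!}\le m^{Cr}.$$
Together with (3) and (4), this yields
$$\mathbb P(E)\le m^{Cr}\Big(\eta\exp\Big(\frac{4d(d+s)}r+\frac{9t}m\Big)\Big)^{\lfloor r/2\rfloor}.$$

*Step 4: all subsets.* Choose $\eta$ so that the expression in the outer parentheses equals $m^{-C_0}$. There are at most $(eN/2r)^{2r}\le m^{4r}$ sets $S$, and at most $rN\le m^{2r}$ pairs $(d,t)$. Also, $\lfloor r/2\rfloor\ge r/3$. A union bound finishes the proof with $C_0=3(C+7)$. ∎

When $N/r$ is bounded, this already determines the best possible count for every tolerance.

**Corollary 4.2.** *Let $r\ge2$ and $3r\le N\le\gamma r$. With probability at least $1-3^{-r}$, a standard Gaussian $N\times r$ matrix $G$ has the following property. For all $0\le s\le r$ and $0<\varepsilon\le1/2$, the least $d$ such that some set of $r+s$ rows has $\rho_d(G,S)\le\varepsilon$ equals*
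$$\min\left\{r,\ \sqrt{r\log(1/\varepsilon)},\ \frac{r\log(1/\varepsilon)}{s+1}\right\}$$
*up to factors that depend only on $\gamma$.*

*Proof.* The upper bound is Theorem 3.1. For the lower bound, fix an integer $k$ with $2^{k-1}\ge\gamma^{C_0}$. If $\rho_d\le\varepsilon$, then $\rho_{kd}\le\varepsilon^k\le\gamma^{-C_0}\varepsilon$. By (2) with $t=0$, either $kd>r/4$ or $4kd(kd+s)\ge r\log(1/\varepsilon)$. ∎

### 4.2. Growth of polynomials near the origin

For $N\gg r$, the Gaussian estimate does not reach the order $\Phi$. We will add small eigenvalues by means of a second block, and we need to know how the two parts of the spectrum interact. The first lemma extends the bound (2) from the origin to a disc of radius proportional to $N/r$.

**Lemma 4.3.** *Let $m=N/r\ge72$, and let an $N\times r$ matrix satisfy the conclusion of Theorem 4.1. Take a set of $r+s$ rows with $0\le s\le r$, and let $d\le r/4$. Suppose that*
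$$L:=C_0\log m+\frac{4d(d+s)}r\le r.$$
*If a real polynomial $q$ of degree at most $d$ satisfies $|q(\lambda_j)|\le1$ for all $j$, then*
$$|q(\lambda)|\le e^{6L+6}\quad\text{for all complex }\lambda\text{ with }|\lambda|\le m/36.$$

*Proof.* We may assume that $q$ is not constant. Put $\mu=m/18$. The even real polynomial $1+q(\mu-z^2)^2$ has no zeros on the imaginary axis. So it factors as
$$1+q(\mu-z^2)^2=h(z)h(-z),$$
where $h$ is real, has degree $2\deg q$ and a positive leading coefficient, and has all its zeros in the open left half-plane. In particular, the coefficients of $h$ are nonnegative.

On the imaginary axis, $|h(z)|^2=1+q(\mu-z^2)^2$. The rational functions $1/h(z)$ and $q(\mu-z^2)/h(z)$ are bounded and analytic in the right half-plane. By the maximum principle,
$$|h(z)|\ge\max\{1,|q(\mu-z^2)|\}\quad\text{for }\operatorname{Re}z\ge0.\tag{5}$$

Define a real polynomial $p$ of degree at most $d$ by $p(\mu-z^2)=(h(z)+h(-z))/2$. It has three properties.

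- If $\lambda_j\ge\mu$, then $z$ is imaginary, so $|p(\lambda_j)|\le|h(z)|\le\sqrt2$.
- If $0\le\lambda\le\mu$, then $0<p(\lambda)\le p(0)$, because $h$ has nonnegative coefficients and $h(0)>0$.
- We have $h(\sqrt\mu)\le2p(0)$, because $h(\sqrt\mu)$ and $h(\sqrt\mu)h(-\sqrt\mu)$ are positive.

Apply (2) to $p$ with $t=\lfloor mL/9\rfloor+1$. This is allowed, since $t\le N/9+1\le N/8$. For $\lambda_j\le\mu$, we have $(1-1/\lambda_j)^t\le e^{-18t/m}$. Therefore
$$p(0)\le e^{L+9t/m}\max\{\sqrt2,\ p(0)e^{-18t/m}\}.$$
Since $9t/m>L$, the maximum cannot be attained by its second term. Since $9t/m\le L+1/8$, we conclude that
$$h(\sqrt\mu)\le2\sqrt2\,e^{2L+1/8}\le e^{2L+2}.$$

Now let $|\lambda|\le\mu/2$, and let $z$ be the principal square root of $\mu-\lambda$. Then
$$|z-\sqrt\mu|=\frac{|\lambda|}{|z+\sqrt\mu|}\le\frac{\sqrt\mu}2.$$
By (5), the function $\log|h|$ is harmonic and nonnegative in the disc with center $\sqrt\mu$ and radius $\sqrt\mu$. Harnack's inequality gives
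$$\log|q(\lambda)|\le\log|h(z)|\le3\log h(\sqrt\mu)\le6L+6.\qquad∎$$

The second lemma improves an exponential bound in a disc to a constant bound at its center. It allows some nodes to be missing, because additional rows can be spent on moving individual eigenvalues.

**Lemma 4.4.** *Let $n\ge1$, and let $X\subset\{1,\dots,n\}$ satisfy $\sum_{k\in X}1/k\le1/16$. Suppose that a polynomial $q$ satisfies*
$$|q(k^2)|\le1\quad\text{for }k\in\{1,\dots,n\}\setminus X,\qquad|q(\lambda)|\le e^{n/2}\quad\text{for }|\lambda|\le4n^2.$$
*Then $|q(0)|\le65$.*

*Proof.* Consider the even entire function
$$g(z)=q(z^2)\Big(\frac{\sin(z/16)}{z/16}\Big)^2\prod_{k\in X}\cos\frac{\pi z}{2k}.$$
It satisfies $g(0)=q(0)$ and vanishes on $X$. Hence
$$\sum_{k=1}^n|g(k)|\le\sum_{k\ge1}\min\{1,256/k^2\}\le32.$$
On the circle $|z|=2n$, we have $|g(z)|\le\exp(n/2+n/4+\pi n/16)\le e^n$.

By the residue theorem,
$$\frac1{2\pi i}\oint_{|z|=2n}\frac{(n!)^2\,g(z)\,dz}{z\prod_{k=1}^n(z^2-k^2)}=\sum_{k=-n}^n\frac{(-1)^{n-k}(n!)^2}{(n+k)!\,(n-k)!}\,g(k).$$
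The left-hand side has modulus at most $(n!)^2e^n/(3n^2)^n\le1$. On the right, the coefficient of $g(0)$ has modulus one, and all the other coefficients have modulus at most one. So $|g(0)|\le1+2\cdot32$. ∎

### 4.3. Lower bound for every selection of rows

**Theorem 4.5 (optimal iteration count).** *Let $N\ge3r$ and $0\le s\le r/(32\log(N/r))$. There is a real $N\times r$ matrix $A$ of rank $r$ such that every admissible set of $r+s$ rows has $\operatorname{it}(A,S)\ge c\Phi$. Consequently,*
$$c\,\Phi\le T(r,N,r+s)\le C\,\Phi,\qquad\Phi=\min\left\{r,\ (Nr)^{1/4},\ \frac{\sqrt{Nr}}{s+1}\right\}.$$

*Proof.* The upper bound is Theorem 3.1. For the lower bound, fix an integer $n_0\ge1$ such that
$$6C_0\log(144n^2)+6\le n/4\quad\text{for all }n\ge n_0.\tag{6}$$
Put $n=\big\lfloor\min\{\sqrt{N/r}/13,\ r/4\}\big\rfloor$.

*Bounded parameters.* Suppose that $n<n_0$. If $r<4n_0$, then $\Phi$ is bounded and there is nothing to prove. Otherwise $N/r<169n_0^2$. Then $M\le Cr$, and the claim is Corollary 4.2 with $\varepsilon=1/2$. From now on, let $n\ge n_0$.

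*The matrix.* For each $k=1,\dots,n$, take $\nu_k=\lfloor16s/k\rfloor+1$ copies of the $k^2\times1$ matrix of ones. We call them *small blocks*. Since $1+\log n\le\frac12\log(N/r)$, their total number is
$$r_0\le n+16s(1+\log n)\le r/4+r/4.$$
Together they have at most $n^3+16sn^2\le17n^2r$ rows.

Put $r_1=r-r_0\ge r/2$. Let $G$ be a matrix with $144n^2r_1$ rows and $r_1$ columns that satisfies the conclusion of Theorem 4.1. Form the block diagonal matrix whose blocks are $G$ and the small blocks. It has $r$ columns, rank $r$, and at most $161n^2r\le N$ rows. Complete it by zero rows to an $N\times r$ matrix $A$.

*The spectrum.* Let $S$ be an admissible set of $r+s$ rows. It contains at least one row of each small block. It also contains $r_1+s_1$ rows of $G$, where $0\le s_1\le s\le r_1$. Its spectrum is the union of the spectra of the blocks.

A small block with $k^2$ rows, of which exactly one is selected, contributes the eigenvalue $k^2$. Let $X$ be the set of those $k$ for which all $\nu_k$ copies have at least two selected rows. Then $\sum_{k\in X}\nu_k\le s$. So $X$ is empty if $s=0$. Since $\nu_k>16s/k$, in all cases
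$$\sum_{k\in X}1/k\le1/16.$$

*The polynomials.* Take
$$d=\Big\lfloor\min\Big\{\frac r8,\ \sqrt{\frac{nr}{384}},\ \frac{nr}{384(s+1)}\Big\}\Big\rfloor.$$
Then $d\le r_1/4$ and $d(d+s_1)\le nr_1/96$. Let $q$ be a real polynomial of degree at most $d$ that is bounded by one on the spectrum of $S$.

We apply Lemma 4.3 to the block $G$, for which $m=144n^2$. Its parameter satisfies $L\le C_0\log(144n^2)+n/24$. By (6), we have $6L+6\le n/2$, and in particular $L\le r_1$. The lemma gives
$$|q(\lambda)|\le e^{n/2}\quad\text{for }|\lambda|\le4n^2.$$
Also, $|q(k^2)|\le1$ for $k\in\{1,\dots,n\}\setminus X$. So $|q(0)|\le65$ by Lemma 4.4.

This means that $\rho_d(A,S)\ge1/65>2^{-7}$, and Lemma 2.1 gives $\operatorname{it}(A,S)\ge(d+1)/7$. Finally, $nr\ge\frac12\min\{M/13,\ r^2/4\}$ and $s+1\le r$. Therefore $d+1\ge c\Phi$. ∎

**Remark 4.6.** Goreinov, Tyrtyshnikov and Zamarashkin [9] conjectured that $t(r,N,r)\le\sqrt N$. Through the condition number, this would give $O(\sqrt N)$ iterations. The count $(Nr)^{1/4}$ is never larger in order, and it does not depend on the conjecture.

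No rectangular version of the conjecture was proposed in [13]. The natural guess $t(r,N,r+s)\le C\sqrt{N/(s+1)}$ is false. Indeed, Lemma 2.1(2) gives $T\le2t$. For $N=3r$ and $s=\lfloor\sqrt r\rfloor$ with $r$ large, Theorem 4.5 then gives $t\ge c\sqrt r$, whereas the guess is of order $r^{1/4}$.

### 4.4. Iteration count of dominant submatrices

As in [13], an admissible $S$ is called *dominant* if no exchange of one selected row for one unselected row increases $\det(A_S^TA_S)$. In that case, every row of $B$ has squared length at most $r/(s+1)$ [13]. We now find the exact order of the guarantee that dominance provides.

**Theorem 4.7.** *Let $N\ge3r$, $0\le s\le r$ and $V=Nr/(s+1)$. Every dominant set of $r+s$ rows satisfies*
$$\operatorname{it}(A,S)\le C\min\{r,V^{1/3}\}.$$
*For some real $N\times r$ matrix, there is a dominant set of $r+s$ rows with $\operatorname{it}(A,S)\ge c\min\{r,V^{1/3}\}$.*

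*Proof.* The bound on the rows of $B$ gives $\sum_j(\lambda_j-1)\le V$. Hence $\lambda_{j+1}\le1+V/(j+1)$. Take $j=\lceil V^{1/3}\rceil$. If $j\ge r$, the upper bound is trivial. Otherwise it follows from Lemma 2.1(2) with $d=j+\lceil\sqrt{\lambda_{j+1}}\rceil$.

For the lower bound, let $D\ge2$ be the largest power of two with $D\le r/3$ and $288D^3\le V$. If there is no such number, then $\min\{r,V^{1/3}\}$ is bounded and the claim is trivial.

*The selected rows.* If $s\ge1$, split the $K=r+s$ indices into $s$ groups, each of size at least $\lfloor K/s\rfloor\ge2$. Let the columns of $\widehat A\in\mathbb R^{K\times r}$ be an orthonormal basis of the vectors whose sum over each group is zero. If $s=0$, let $\widehat A=I$ and regard all indices as one group. In both cases, every row $a$ of $\widehat A$ satisfies
$$1-\|a\|_2^2\le\min\{1/2,\ 2s/K\},$$
because for $s\ge1$ the left-hand side is the reciprocal of the size of its group.

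*The remaining rows.* There are at least $K/3$ disjoint pairs of indices, each lying inside a group. Form $D$ disjoint collections of $k_1=\lfloor K/(3D)\rfloor$ pairs. Let $w_l\in\mathbb R^K$ have entries $1$ and $-1$ on each pair of the $l$-th collection, and zeros elsewhere. These vectors lie in the range of $\widehat A$.

Let $H$ be a $D\times D$ Hadamard matrix, and put $\theta=1/(4\sqrt{s+1})$. For parameters $\theta_l\in[0,\theta]$, define
$$v_i=\sum_{l=1}^DH_{il}\,\theta_l\,w_l,\qquad i=1,\dots,D.$$
The matrix $A$ consists of $\widehat A$, of $k_2=\lfloor N/(3D)\rfloor$ copies of each row $v_i^T\widehat A$, and of zero rows. These rows fit, because $K+N/3\le N$. Let $S$ be the set of rows of $\widehat A$.

*Dominance.* Exchanging a selected row $a$ for the row $a'=v_i^T\widehat A$ multiplies $\det(A_S^TA_S)$ by
$$(1-\|a\|_2^2)(1+\|a'\|_2^2)+\langle a,a'\rangle^2.$$
Here $\|a'\|_2^2=\|v_i\|_2^2\le K\theta^2$, and $\langle a,a'\rangle$ is an entry of $v_i$. So the factor is at most $\frac12+(2s+1)\theta^2<1$. An exchange for a zero row does not increase the determinant either. Thus $S$ is dominant.

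*The spectrum.* We have $B^TB=k_2D\sum_l\theta_l^2w_lw_l^T$. So the spectrum contains the numbers $1+2k_1k_2D\theta_l^2$. Since
$$2k_1k_2D\theta^2\ge\frac{V}{288D}\ge D^2,$$
they can be made equal to any $D$ points of $[1,1+D^2]$.

Choose the extremal points of the Chebyshev polynomial of degree $D-1$ on this interval. Among polynomials of that degree bounded by one at these points, the Chebyshev polynomial has the largest modulus at zero. That modulus is
$$\cosh\big((D-1)\operatorname{arccosh}(1+2/D^2)\big)\le\cosh2<4.$$
Hence $\rho_{D-1}>1/4$, and $\operatorname{it}(A,S)\ge D/2$ by Lemma 2.1. ∎

## 5. Examples

The table compares three orders of growth as $r\to\infty$. The first is the count implied by the condition number bound of [13], capped at $r$. The other two are exact worst-case orders. In the third line, the last entry follows from Theorem 3.1 alone.

| $N$ | $s$ | From the bound in [13] | Dominant submatrix | Best submatrix |
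|---|---|---|---|---|
| $3r$ | $0$ | $r$ | $r^{2/3}$ | $r^{1/2}$ |
| $3r$ | $r^{1/2}$ | $r^{3/4}$ | $r^{1/2}$ | $r^{1/2}$ |
| $3r$ | $r$ | $r^{1/2}$ | $r^{1/3}$ | $1$ |
| $r^2$ | $0$ | $r$ | $r$ | $r^{3/4}$ |
| $r^2$ | $r^{3/4}$ | $r$ | $r^{3/4}$ | $r^{3/4}$ |
| $r^2$ | $r^{9/10}$ | $r$ | $r^{7/10}$ | $r^{3/5}$ |

The value $s=(Nr)^{1/4}$ is a threshold. Below it, additional rows improve the guarantee for dominant submatrices, but only towards the count that a square maximum-volume submatrix already has. At the threshold, dominance gives the optimal order. Above it, selection by the spectral norm has the better guarantee.

## 6. Related work

The closest results are condition number estimates. They are given in [1] for square submatrices and in [13] for rectangular ones. An algorithm that finds rectangular dominant submatrices is given by Osinsky [15], together with the exchange formula used in section 4.4. The estimate of [2], which supplies the second part of Theorem 3.1, rests on the barrier method of Batson, Spielman and Srivastava [4]. The conjecture of [9] was recently proved for $r=2$ by Sengupta and Pautov [17].

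Removing outlying eigenvalues before applying a Chebyshev polynomial is a classical device [3]. Spielman and Woo [18] combined it with a trace bound to obtain a cube-root iteration count for spanning tree preconditioners. The upper bound in Theorem 4.7 is their argument applied to the coefficient bound of [13].

Beckermann and Kuijlaars [5] used potential theory to describe superlinear convergence for a given limiting spectrum. Dereziński, Epperly and Meyer [6] proved lower bounds for general matrix-vector algorithms in terms of the condition number. In our problem, the spectrum is chosen by the solver, from exponentially many candidates and after the matrix has been seen. We know of no earlier matching bounds for this setting.

Two ingredients of Theorem 4.1 are borrowed. Bounding a Vandermonde determinant through monic polynomials is the classical argument that compares the transfinite diameter with the Chebyshev constant. A union bound over all subsets of a Gaussian frame is a known way to show that estimates of the smallest singular value are tight. We know it from Srivastava's work on restricted invertibility; see [12] for that problem.

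## 7. Conclusion and future work

For $N\ge3r$ and $s\le r/(32\log(N/r))$, the best preconditioner made of $r+s$ rows needs on the order of $\min\{r,(Nr)^{1/4},\sqrt{Nr}/(s+1)\}$ iterations to halve the error in the worst case. We have not determined the optimal count for larger $s$, or its dependence on the tolerance, when $N/r$ is unbounded. Our lower bounds also do not cover preconditioners that rescale the selected rows, and our upper bounds do not account for rounding errors.
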